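# On the Definiteness of the Weighted Laplacian with Negative Edges Separated in Effective Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an undirected graph whose positive edges form a connected spanning subgraph, a single negative edge keeps the Laplacian positive semi-definite exactly when its magnitude is at most the reciprocal of the effective resistance across it. This work determines how far that test can be applied edge by edge to $m$ negative edges that are far apart. Call them $s$-separated if the resistance between endpoints of any two is at least $s$ times the mean of the resistances across those two. We find the worst-case factor by which the single-edge thresholds must be lowered, up to absolute constants, for all $s$ and $m$. It has a phase transition: it is $(1-s)m+O(1)$ for fixed $s<1$, it is $(1+o(1))\sqrt{m/2}$ at $s=1$, and it is $\Theta(\log m)$ for fixed $s>1$. As $m$ grows, it tends to one if and only if $s/\log m\to\infty$. The lower bounds hold for series-parallel consensus networks.

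## I. Introduction

Weighted Laplacians with some negative weights arise in the design of fast averaging iterations [6], in networks with repulsive interactions [7], and in power systems [5]. The stability of such a network depends on whether its Laplacian is positive semi-definite. It is therefore useful to give each negative edge its own allowance, valid whatever the other edges do within theirs.

Zelazo and Bürger [1] found the exact allowance for one negative edge. It is the reciprocal of the effective resistance between the endpoints, measured in the positive subgraph. They also showed that several negative edges may use their full allowances at once, provided that no positive edge lies on connecting paths for two of them. This hypothesis fails for every pair of negative edges in a 2-connected positive subgraph, however distant the two are.

These theorems were rederived geometrically in [3]. Later work gave exact criteria for arbitrary placements, using linear matrix inequalities [2], multiport resistance matrices [4], and effective conductances between node sets [5]. Those criteria treat the negative edges jointly. They imply that $m$ negative edges are safe when each uses a fraction $1/m$ of its allowance, and this is best possible for unrestricted placements. To our knowledge, it has not been determined how much is gained by keeping the edges far apart in resistance.

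This work answers that question. Let $\Lambda_s(m)$ be the smallest factor such that dividing each allowance by it is safe for every $s$-separated placement of at most $m$ negative edges in every connected positive network. We prove that, for $m\ge2$,

$$
\Lambda_s(m)\asymp
\begin{cases}
(1-s)_+\,m+\sqrt m, & 0<s\le 1+m^{-1/2},\\[3pt]
\dfrac{\ln m}{(s-1)\ln\frac{2}{s-1}}, & 1+m^{-1/2}\le s\le2,\\[10pt]
1+\dfrac{\ln m}{s}, & s\ge2.
\end{cases}\tag{1}
$$

Here $\asymp$ denotes equality up to absolute constants, and $a_+=\max\{a,0\}$. We also obtain the exact leading term for fixed $s<1$, and for $s=1+\theta/\sqrt m$ with fixed $\theta$. Thus any fixed separation above one reduces the loss from $m$ to order $\log m$, but no fixed separation can replace the path hypothesis of [1].

The upper bounds combine Foster's theorem [8] with Kron reduction [9]. Foster's theorem is played against degree bounds on resistances in [11], for a different purpose. One of our proofs selects successive eliminations by averaging and adds up a harmonic series, following Schild, Rao and Srivastava [12]. The recursive examples use edge substitution as in hierarchical lattices [13], with the splitting rule and entropy count of Tunstall coding [14].

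Section II derives the basic inequality for reduced networks. Section III contains the upper bounds. Section IV constructs matching consensus networks and completes the proof of (1), and Section V concludes.

*Preliminaries:* Graphs are finite and undirected, and parallel edges are allowed. The positive subgraph $\mathcal G_+$ of $\mathcal G$ is always assumed connected and spanning. Its Laplacian is $L_+$, and its *energy* is $Q(x)=x^TL_+x$. A positive edge of weight $c$ has resistance $1/c$. The effective resistance in $\mathcal G_+$ is

$$
R_{pq}=(\mathbf e_p-\mathbf e_q)^TL_+^\dagger(\mathbf e_p-\mathbf e_q)=\max_{Q(x)\le1}(x_p-x_q)^2 .
$$

A negative edge $k\in\mathcal E_-$ has *terminals* $u_k\ne v_k$ and weight $w_k<0$. We write $R_k=R_{u_kv_k}$ and call $|w_k|R_k$ its *load*.

We use three standard facts about connected networks with nonnegative weights [8]–[10].

- **Rayleigh monotonicity.** Deleting edges cannot decrease an effective resistance, and identifying nodes cannot increase one.
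- **Foster's theorem.** On $n$ nodes, the sum over all edges of weight times effective resistance is $n-1$.
- **Kron reduction.** Fix the values of $x$ on two or more nodes and minimize the energy over the others. The minimizer is unique and linear in the fixed values. The minimum is the energy of a connected network with nonnegative weights on the retained nodes, with the same effective resistances.

## II. The Reduced Network on the Negative Edges

This section expresses the loss of the edge-by-edge test as an eigenvalue and shows how separation constrains it. Define

$$
z_k(x)=\frac{x_{u_k}-x_{v_k}}{\sqrt{R_k}},\qquad
N_{kl}=\frac{(\mathbf e_{u_k}-\mathbf e_{v_k})^TL_+^\dagger(\mathbf e_{u_l}-\mathbf e_{v_l})}{\sqrt{R_kR_l}},
$$

and

$$
\Lambda(\mathcal G)=\lambda_{\max}(N)=\max_{Q(x)\le1}\sum_{k\in\mathcal E_-}z_k(x)^2 .
$$

The matrix $N$ is positive semi-definite with unit diagonal, so $1\le\Lambda(\mathcal G)\le|\mathcal E_-|$. The following is a form of the known matrix criterion [1], [2], [4].

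**Proposition II.1.** *The Laplacian $L(\mathcal G)$ is positive semi-definite whenever all loads are at most $1/\Lambda(\mathcal G)$. If all loads equal this value, it has a nonconstant null vector. If all loads exceed it, it has a negative eigenvalue.*

*Proof.* We have $x^TL(\mathcal G)x=Q(x)-\sum_k|w_k|R_k\,z_k(x)^2$. The first claim follows at once. For the other two, take $x$ attaining $\Lambda(\mathcal G)$. ∎

**Definition II.2.** Let $s>0$. The negative edges are *$s$-separated* if

$$
R_{pq}\ge s\,\frac{R_k+R_l}{2}\qquad\text{for all }k\ne l,\ p\in\{u_k,v_k\},\ q\in\{u_l,v_l\}.
$$

The supremum of $\Lambda(\mathcal G)$ over graphs with at most $m$ negative edges that are $s$-separated is denoted $\Lambda_s(m)$.

This quantity is nonincreasing in $s$ and nondecreasing in $m$. When all $R_k$ are equal, 1-separation says that no other terminal is closer to a terminal than its own partner is.

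Until the end of Section III, the negative edges are $s$-separated unless stated otherwise. Their terminals are then distinct, so every principal submatrix $N_S$ is positive definite. With $z_S=(z_k)_{k\in S}$, least-norm minimization gives

$$
\min\{Q(x):z_S(x)=\zeta\}=\zeta^TN_S^{-1}\zeta .\tag{2}
$$

We will also use

$$
X_S=\operatorname{tr}N_S^{-1}-|S|=\operatorname{tr}(N_S+N_S^{-1}-2I)\ge0 .
$$

For nonempty $S\subseteq\mathcal E_-$, let $\mathcal G_S$ be the Kron reduction of $\mathcal G_+$ onto the $2|S|$ terminals of $S$. Let $\mathcal H$ be any connected network with nonnegative weights on these terminals. We call it *dominated* if its energy $Q_{\mathcal H}$ is at most that of $\mathcal G_S$ for every vector.

An edge of $\mathcal H$ joining $u_k$ to $v_k$ is *direct*, and all others are *cross* edges. Let $c_k\ge0$ be the weight of the direct edge, and let $d_p$ be the total weight of the cross edges at $p$. Put

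$$
\gamma_k=R_kc_k,\qquad h_k=\tfrac14R_k(d_{u_k}+d_{v_k}),\qquad y_k=\tfrac12\sqrt{R_k}\,(\mathbf e_{u_k}-\mathbf e_{v_k}).
$$

Then $Q_{\mathcal H}(y_k)=\gamma_k+h_k$, and $z_S(y_k)$ is the $k$th coordinate vector. When $\mathcal H=\mathcal G_S$, equation (2) therefore gives

$$
\gamma_k+h_k\ge[N_S^{-1}]_{kk}\ge1 .\tag{3}
$$

**Proposition II.3.** *Every dominated network satisfies*

$$
\sum_{k\in S}\gamma_k+2s\sum_{k\in S}h_k\le2|S|-1,\tag{4}
$$

*and consequently*

$$
\sum_{k\in S}Q_{\mathcal H}(y_k)\le\frac{|S|}{s}+\Big(1-\frac1{2s}\Big)\sum_{k\in S}\gamma_k .\tag{5}
$$

*Proof.* By the variational formula for resistance, effective resistances in $\mathcal H$ are at least those in $\mathcal G_+$. Apply Foster's theorem to $\mathcal H$. The direct edges contribute at least $\sum\gamma_k$. By separation, the cross edges contribute at least $\frac s2\sum R_k(d_{u_k}+d_{v_k})=2s\sum h_k$. This proves (4), and solving for $\sum h_k$ gives (5). ∎

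**Corollary II.4.** *Let $Q(x)\le1$ and $a_k=z_k(x)^2$. Suppose that $a_k\ge\tau>0$ for all $k\in S$. Then*

$$
X_S\le\Big(\frac1s-1\Big)|S|+\frac1\tau .\tag{6}
$$

*If $s\le1$, then also*

$$
\sum_{k\in S}a_k\le(1-s)|S|+2+\frac1{2\tau}.\tag{7}
$$

*Proof.* Take $\mathcal H=\mathcal G_S$ and $j=|S|$. The energy of $x$ on the direct edges is $\sum\gamma_ka_k\le1$, so $\sum\gamma_k\le1/\tau$. Now (3) and (5) give (6).

For $s\le1$ they give $\operatorname{tr}N_S^{-1}\le j/s+1/(2\tau)$. Let $\lambda_1$ be the largest eigenvalue of $N_S$. Applying $1/\lambda\ge2/s-\lambda/s^2$ to the other eigenvalues yields

$$
\frac{2(j-1)}s-\frac{j-\lambda_1}{s^2}\le\frac js+\frac1{2\tau}.
$$

Hence $\sum_Sa_k\le\lambda_1\le(1-s)j+2s+s^2/(2\tau)$. ∎

Inequalities (3) and (4) explain the threshold $s=1$. Above it, they force the average of $\gamma_k$ to be at least $(2s-2)/(2s-1)$ in every reduction. A fixed fraction of the negative edges then have a substantial positive resistor of their own in parallel.

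## III. Separation and the Definiteness of the Weighted Laplacian

By Proposition II.1, each upper bound on $\Lambda_s(m)$ gives a sufficient edge-by-edge test. In the proofs of the bounds below, $x$ is any vector with $Q(x)\le1$, and $a_k=z_k(x)^2\le1$. The task is to bound $\sum a_k$.

**Theorem III.1.** *For $0<s\le1$,*

$$
\Lambda_s(m)\le(1-s)m+2+\min\Big\{\sqrt m,\ \frac1{2(1-s)}\Big\},
$$

*where the last entry is infinite at $s=1$.*

*Proof.* List the nonzero $a_k$ in decreasing order. Put $F_0=0$ and

$$
F_j=\big(a_1+\dots+a_j-(1-s)j-2\big)_+ .
$$

By (7), $F_j\le1/(2a_j)$. Whenever $F_j>F_{j-1}$, we have $0<F_j-F_{j-1}\le a_j-(1-s)$. At every such step, $F_j\le1/(2(1-s))$ and $F_j^2-F_{j-1}^2\le2a_jF_j\le1$. Both bounds follow by induction. ∎

For large separation, we remove the negative edges one at a time and track the energy released.

**Theorem III.2.** *For $s\ge2$,*

$$
\Lambda_s(m)\le\Big(\frac{2s-1}{2s-3}\Big)^2\left(1+\sqrt{\frac{2\ln m}{2s-1}}\right)^2 .
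$$

*Proof.* Put $\eta=1/(2s-1)\le1/3$. Starting from $\mathcal E_-$, we choose nested sets $S_j$ with $|S_j|=j$. Let $Q_j\le1$ be the energy of the restriction of $x$ in $\mathcal G_{S_j}$, and let $Q_0=0$.

Given $S_j$, work in $\mathcal G_{S_j}$. Inequalities (3) and (4) give $\sum h_k\le\eta j$. Let $f_k$ be the energy of $x$ on the cross edges at $u_k$ or $v_k$, so that $\sum f_k\le2$. By averaging, some $k\in S_j$ satisfies $h_k/\eta+jf_k/2\le2$. For this edge,

$$
h_k\le2\eta,\qquad h_kf_k\le2\eta/j .
$$

Set $S_{j-1}=S_j\setminus\{k\}$.

Let $\langle\cdot,\cdot\rangle$ be the bilinear energy form of $\mathcal G_{S_j}$. Adding a multiple of $y_k$ to $x$ changes no value at a terminal of $S_{j-1}$. Minimizing over the multiple gives

$$
\langle x,y_k\rangle^2\le(\gamma_k+h_k)(Q_j-Q_{j-1}).
$$

The direct edge contributes $\gamma_kz_k(x)$ to $\langle x,y_k\rangle$. By Cauchy–Schwarz, the cross edges contribute at most $\sqrt{h_kf_k}$ in absolute value. Since $\gamma_k\ge1-h_k>0$, both $1/\gamma_k$ and $\sqrt{\gamma_k+h_k}/\gamma_k$ are at most $1/(1-h_k)$. Therefore

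$$
(1-2\eta)|z_k(x)|\le\sqrt{Q_j-Q_{j-1}}+\sqrt{2\eta/j}.
$$

The last term can be omitted for $j=1$, as there are then no cross edges. The triangle inequality in $\ell_2$ gives $(1-2\eta)(\sum a_k)^{1/2}\le1+\sqrt{2\eta\ln m}$. ∎

Near $s=1$, one reduction does not reveal enough direct conductance. The next result sets some of it aside, reduces further, and shows that more appears.

**Proposition III.3.** *Let $s\ge1/2$, let $S\subseteq\mathcal E_-$ be nonempty, and let $0\le D_k\le D\le1/3$ for $k\in S$. There is a partition $S=B\cup T$ such that*

$$
\sum_{k\in B}D_kz_k(x)^2\le Q(x)\quad\text{for every }x,\tag{8}
$$

*and, with $t=|T|$,*

$$
\Big(1-\frac1s\Big)t+\big(\lambda_{\max}(N_T)-2\big)_+
\le\Big(1-\frac1{2s}\Big)\sum_{k\in T}D_k+D^2t+3D\big(\sqrt{tX_S}+X_S\big).\tag{9}
$$

*The left side is read as zero if $T$ is empty.*

*Proof.* Start with $\mathcal H=\mathcal G_S$, $T=S$ and $B=\emptyset$. While some $k\in T$ has $\gamma_k>D_k$ in the current network, do the following:

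1. Subtract $D_k/R_k$ from the weight of its direct edge.
2. Move $k$ from $T$ to $B$.
3. If $T$ is nonempty, eliminate $u_k$ and $v_k$ by Kron reduction.

The weight in the first step stays positive, so $\mathcal H$ remains connected with nonnegative weights. Minimizing in stages shows that

$$
Q_{\mathcal H}(y)=\min\Big\{Q(x)-\sum_{k\in B}D_kz_k(x)^2:\ x=y\text{ on the nodes of }\mathcal H\Big\},\tag{10}
$$

with a minimizer linear in $y$. Nonnegativity of $Q_{\mathcal H}$ proves (8).

If $T$ is empty, we are done. Otherwise, (10) shows that the final network is dominated for $T$. It has $\gamma_k\le D_k$ for all $k\in T$, so (5) gives

$$
\sum_{k\in T}Q_{\mathcal H}(y_k)\le\frac ts+\Big(1-\frac1{2s}\Big)\sum_{k\in T}D_k .\tag{11}
$$

The left side is the trace of the quadratic form $g(\zeta)=Q_{\mathcal H}(\sum_{k\in T}\zeta_ky_k)$. We bound this trace from below.

Let $x$ be the minimizer in (10) for $y=\sum\zeta_ky_k$, and define a linear map $Z$ by $Z\zeta=z_S(x)$. The coordinates of $Z\zeta$ in $T$ equal $\zeta$. With $M=Z^TN_S^{-1}Z$, equation (2) gives

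$$
M\succeq N_T^{-1},\qquad
g(\zeta)\ge\zeta^TM\zeta-D\big(\|Z\zeta\|^2-\|\zeta\|^2\big).
$$

Let $\zeta^{(1)},\dots,\zeta^{(t)}$ be orthonormal eigenvectors of $M$, with eigenvalues $\sigma_1\le\dots\le\sigma_t$. If $\lambda_1\ge\dots\ge\lambda_t$ are the eigenvalues of $N_T$, then $1/\sigma_i\le\lambda_i$. The vectors $p_i=N_S^{-1/2}Z\zeta^{(i)}/\sqrt{\sigma_i}$ are orthonormal. Put

$$
r_i=p_i^TN_Sp_i=\|Z\zeta^{(i)}\|^2/\sigma_i,\qquad \beta_i=(r_i-1)_+,\qquad g_i=g(\zeta^{(i)}).
$$

Then $g_i\ge0$ and $g_i\ge\sigma_i(1-D-D\beta_i)+D$. We claim that

$$
g_i+1/\sigma_i\ge2-D^2-3D\beta_i .\tag{12}
$$

This is immediate if $D\beta_i\ge2/3$. Otherwise $1-D-D\beta_i>0$, and the arithmetic-geometric mean inequality gives

$$
g_i+\frac1{\sigma_i}\ge2\sqrt{1-D-D\beta_i}+D
\ge2\sqrt{1-D}+D-\frac{2D\beta_i}{\sqrt{1-D}} .
$$

Now (12) follows from $\sqrt{1-D}\ge1-D/2-D^2/2$ and $2/\sqrt{1-D}\le3$.

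Together with $g_i\ge0$, this shows $g_i\ge(2-\lambda_i)_+-D^2-3D\beta_i$. Since $\sum\lambda_i=t$,

$$
\sum_ig_i\ge t+(\lambda_1-2)_+-D^2t-3D\sum_i\beta_i .\tag{13}
$$

Finally, let $\xi_i=p_i^T(N_S+N_S^{-1}-2I)p_i$. The matrix here is positive semi-definite, so $\sum\xi_i\le X_S$. Also $p_i^TN_S^{-1}p_i\ge1/r_i$, so $\xi_i\ge(r_i-1)^2/r_i$. Thus $\beta_i^2\le\xi_i(1+\beta_i)$, which implies $\beta_i\le\sqrt{\xi_i}+\xi_i$. Hence $\sum\beta_i\le\sqrt{tX_S}+X_S$. Substituting this in (13) and comparing with (11) proves (9). ∎

Equal values of $D_k$ give the correct order just above the threshold.

**Theorem III.4.** *For $s=1+\varepsilon$ with $0<\varepsilon\le1$,*

$$
\Lambda_s(m)\le1+\frac{18}{\varepsilon}\Big(1+\frac{\ln m}{\ln(2/\varepsilon)}\Big).
$$

*Proof.* For $\tau>0$, let $S=\{k:a_k\ge\tau\}$ and $\Phi(\tau)=\sum_Sa_k$. If $S$ is nonempty, apply Proposition III.3 with $D_k=D=(1-1/s)/8$. By (8), $\sum_Ba_k\le16/\varepsilon$.

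The left side of (9) is at least $8Dt$. If $t>X_S$, the right side is at most $(7+D)Dt$, a contradiction. Thus $t\le X_S\le1/\tau$ by (6). The members of $T$ with $a_k<2\tau/\varepsilon$ therefore contribute at most $2/\varepsilon$, and

$$
\Phi(\tau)\le18/\varepsilon+\Phi(2\tau/\varepsilon).
$$

Iterate from $\tau=1/m$ until $\tau>1$, where $\Phi$ vanishes. The edges with $a_k<1/m$ contribute at most one. ∎

Letting $D_k$ depend on $a_k$ gives the exact constant throughout the transition.

**Theorem III.5.** *For fixed real $\theta$ and $s=1+\theta/\sqrt m$,*

$$
\limsup_{m\to\infty}\frac{\Lambda_s(m)}{\sqrt m}\le\frac{\sqrt{\theta^2+2}-\theta}{2}.
$$

*Proof.* Fix $0<\delta<1/2$ with $\delta|\theta|\le1/2$. Implied constants in this proof depend only on $\theta$ and $\delta$. Put $b_k=\sqrt m\,a_k$ and divide the edges into three classes.

First take the edges with $b_k>1/\delta$, and let $A$ be the sum of their $a_k$. There are at most $\delta\sqrt m\,A$ of them. Applying (7) with separation $\min\{s,1\}$ gives $A\le\delta|\theta|A+2+\delta\sqrt m/2$. Hence $A\le4+\delta\sqrt m$.

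Next let $S=\{k:(-\theta)_++\delta\le b_k\le1/\delta\}$. If $S$ is nonempty, (6) gives $X_S=O(\sqrt m)$. For large $m$, apply Proposition III.3 with

$$
D_k=\frac{2(1-\delta)(b_k+\theta)}{\sqrt m},\qquad D=\max_kD_k=O(m^{-1/2}).
$$

Using $\lambda_{\max}(N_T)\ge\sum_Ta_k$ and $t\le m$, inequality (9) yields

$$
\sum_{k\in T}\frac{b_k+\theta}{\sqrt m}\le(1-\delta)\sum_{k\in T}\frac{b_k+\theta}{\sqrt m}+O(m^{1/4}).
$$

Since $b_k+\theta\ge\delta$ on $S$, we get $t=O(m^{3/4})$ and $\sum_Ta_k=O(m^{1/4})$. Define $\psi(b)=b\,(b+\theta)_+$, which is convex for $b\ge0$. By (8), $\sum_B\psi(b_k)\le m/(2(1-\delta))$.

Every edge in the third class has $b_k<(-\theta)_++\delta$, and so $\psi(b_k)\le\delta(|\theta|+\delta)$. Let $\bar b\sqrt m$ be the sum of $a_k$ over this class and $B$. Jensen's inequality, after padding with zeros to $m$ terms, gives

$$
\psi(\bar b)\le\frac1{2(1-\delta)}+\delta(|\theta|+\delta).
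$$

Altogether, $\sum a_k\le(\bar b+\delta)\sqrt m+O(m^{1/4})$. Let $m\to\infty$ and then $\delta\to0$. The stated constant is the positive solution of $\psi(b)=1/2$. ∎

These bounds can be applied one block at a time, where the blocks of $\mathcal G_+$ are its maximal connected subgraphs without a cut node. All simple paths from $u_k$ to $v_k$ traverse the same blocks. They enter and leave each at the same pair of nodes, which we call the pair *induced* by $k$.

**Corollary III.6.** *For an arbitrary placement of negative edges, suppose that in each block of $\mathcal G_+$ the induced pairs are $s$-separated and number at most $m$. Then $L(\mathcal G)$ is positive semi-definite whenever all loads are at most $1/\Lambda_s(m)$.*

*Proof.* Both $R_k$ and $x_{u_k}-x_{v_k}$ are sums over the traversed blocks. By Cauchy–Schwarz, $z_k(x)^2$ is at most the sum of the corresponding quantities for the induced pairs. Sum over $k$ and apply the definition of $\Lambda_s(m)$ in each block. ∎

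The path hypothesis of [1] says that each block has at most one induced pair. Since $\Lambda_s(1)=1$, the sufficiency part of their multiple-edge theorem is the case $m=1$.

## IV. Clustering with Separated Negative Weights

We now construct networks that match these bounds. Consider the consensus protocol $\dot x=-L(\mathcal G)x$ with every load equal to $1/\Lambda(\mathcal G)$. By Proposition II.1, generic trajectories converge to a state of disagreement, and any larger common load is unstable. A large value of $\Lambda(\mathcal G)$ thus produces clustering although each negative edge alone is far below its threshold.

Fix an integer $n\ge2$ and a number $1<\lambda<n$, and put

$$
\mu=\frac{n-\lambda}{n-1},\qquad \alpha=\frac{\lambda\mu}{2(\lambda-\mu)} .
$$

The *two-hub network* has hubs $U,V$, joined by $n$ paths $U,u_k,v_k,V$. The successive resistances on each path are $\alpha,\lambda,\alpha$. A negative edge joins each pair $u_k,v_k$.

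**Proposition IV.1.** *In the two-hub network, every $R_k$ equals one and $\Lambda(\mathcal G)=\lambda$. Even with the hubs identified, terminals on different paths are at resistance at least*

$$
s_0=\mu+\frac{\mu^2}{2(\lambda-\mu)} .
$$

*In particular, the negative edges are $s_0$-separated.*

*Proof.* Inject a current $i_k$ at $u_k$ and extract it at $v_k$. If $\sum i_k=0$, the hubs have equal potentials. The voltage across pair $k$ is then $\mu i_k$, because $1/\lambda+1/(2\alpha)=1/\mu$. If all $i_k$ are equal, only the middle edges carry current, and the voltage is $\lambda i_k$.

The matrix taking currents to voltages therefore has eigenvalue $\lambda$ once and $\mu$ with multiplicity $n-1$. Its diagonal entries are $(\lambda+(n-1)\mu)/n=1$, so it equals $N$.

After the hubs are identified, each terminal is at resistance $\alpha(\alpha+\lambda)/(2\alpha+\lambda)=s_0/2$ from the common hub. This hub is a cut node, so resistances between different paths add. ∎

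At load $1/\lambda$, the negative edges cancel the middle edges, and the agents form two clusters. Three choices of parameters will be used.

**(a)** For $s<1$, take $n=m$ and $\lambda=(1-s)m+s$. Then $\mu=s$, so $\Lambda_s(m)\ge(1-s)m+s$.

**(b)** Take $n=m$ and $\lambda=b\sqrt m$ with fixed $b>0$. Then

$$
s_0=1+\Big(\frac1{2b}-b\Big)\frac1{\sqrt m}+O(1/m).
$$

This exceeds $1+\theta/\sqrt m$ for large $m$ whenever $b(b+\theta)<1/2$.

**(c)** For $0<\varepsilon\le1/8$, take $n=\lfloor\varepsilon^{-2}\rfloor$ and $\lambda=1/(4\varepsilon)$. Then $1-\mu\le\lambda/n\le\varepsilon/2$, so

$$
s_0\ge1-\varepsilon/2+2\varepsilon(1-\varepsilon)\ge1+\varepsilon .
$$

Hence $\Lambda_{1+\varepsilon}(m)\ge1/(4\varepsilon)$ for $m\ge\varepsilon^{-2}$.

The logarithmic factor comes from nesting networks, so that many generations of negative edges draw on the same energy.

**Definition IV.2.** An *$s$-cell* is a connected positive network with two poles and $\nu\ge1$ disjoint marked pairs of other nodes, with the following properties.

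1. Each marked pair has effective resistance at most one.
2. With the poles identified, each marked node is at resistance at least $s$ from the pole and from the nodes of all other pairs.
3. Every edge has resistance at least $\rho$, the effective resistance between the poles.
4. Under the pole-to-pole electrical potential of unit energy, every edge $e$ carries energy $\pi_e\le1/2$.

For this potential, let $\varphi$ be the sum of the squared voltages across the marked pairs, and let $H=-\sum_e\pi_e\ln\pi_e$.

**Proposition IV.3.** *Given an $s$-cell and a real number $m\ge2\nu$, there is a graph with at most $m$ negative edges, which are $s$-separated, such that*

$$
\Lambda(\mathcal G)\ge\frac{\varphi}{2H}\ln\frac m{2\nu}.
$$

*Proof.* Begin with one edge of resistance $\rho$ and a potential $x$ of energy one. To *refine* an edge of resistance $r$, replace it by a copy of the cell with all resistances multiplied by the *scale* $\kappa=r/\rho$. Attach the poles at the ends of the edge and extend $x$ harmonically. This preserves the total energy and all effective resistances between existing nodes.

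Put $\tau=\sqrt{2\nu/m}$. Keep refining edges that carry energy at least $\tau$ until none remains. This terminates by property 4. Place a negative edge on every marked pair created.

We first count the pairs. Since $\sum\pi_e^2\le1/2$, the squared energies of the edges in generation $i\ge0$ sum to at most $2^{-i}$. There are therefore at most $2/\tau^2=m/\nu$ refinements, and at most $m$ pairs.

We next check separation. By property 3, a copy nested in another has at least its scale. By property 1 and Rayleigh monotonicity, a pair $k$ in a copy of scale $\kappa_k$ has $R_k\le\kappa_k$. Given two pairs, label them so that $\kappa_k\ge\kappa_l$, taking $k$ in the later copy if the scales tie. The terminals of $l$ are then marked nodes of the same copy as $k$, poles of that copy, or outside it. Identify its poles and everything outside it. Property 2 shows that every resistance between the two pairs is at least $s\kappa_k\ge s\max\{R_k,R_l\}$.

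Finally, refining an edge of energy $E$ creates pairs that contribute at least $\varphi E$ to $\sum z_k(x)^2$. It also increases the entropy of the distribution of edge energies by exactly $EH$. This entropy starts at zero and ends at least $\ln(1/\tau)$. The energies of the refined edges thus sum to at least $\ln(1/\tau)/H$, which proves the bound. ∎

Two cells now complete the picture.

**Theorem IV.4.** *Formula (1) holds for all $m\ge2$ and $s>0$. Moreover:*

1. *For $0<s<1$,*
$$
(1-s)m+s\le\Lambda_s(m)\le(1-s)m+2+\frac1{2(1-s)}.
$$
2. *For fixed real $\theta$,*
$$
\lim_{m\to\infty}\frac{\Lambda_{1+\theta/\sqrt m}(m)}{\sqrt m}=\frac{\sqrt{\theta^2+2}-\theta}{2}.
$$
3. *For a positive sequence $s_m$, one has $\Lambda_{s_m}(m)\to1$ if and only if $s_m/\ln m\to\infty$.*

*All these statements remain true if $\mathcal G$ is restricted to simple series-parallel graphs.*

*Proof.* Statement 1 follows from Theorem III.1 and (a). Statement 2 follows from Theorem III.5 and (b). We treat the three ranges in (1) separately.

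*The range $s\le1+m^{-1/2}$.* The upper bound follows from Theorem III.1 and monotonicity in $s$. For the lower bound, use (a) when $s<1$, and use (c) with $\varepsilon=m^{-1/2}$ when $m\ge64$. For smaller $m$, the bound $\Lambda_s(m)\ge1$ suffices.

*The range $s\ge2$.* The upper bound is Theorem III.2. For the lower bound, round $s$ up to an integer. Join two poles by three parallel strings. Each string consists of an edge, a bundle of $2s$ parallel edges, and another edge. Give every edge resistance $2s$, and mark the ends of each bundle.

Each bundle has resistance one, and $\rho=(4s+1)/3\le2s$. Identifying the poles and shorting each bundle leaves every marked node at resistance $s$ from the pole, and $2s$ from the other pairs. Each string carries a third of the energy. This is therefore an $s$-cell, with

$$
\nu=3,\qquad\varphi=\frac1{4s+1},\qquad H\le\ln9+\frac{\ln(2s)}{4s+1}<\frac52 .
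$$

Proposition IV.3 gives $\Lambda_s(m)\ge\ln(m/6)/(5(4s+1))$ for $m\ge6$. Together with $\Lambda_s(m)\ge1$, this is the required bound.

*The range $s=1+\varepsilon$ with $m^{-1/2}\le\varepsilon\le1$.* Here $\ln(2/\varepsilon)\le\frac32\ln m$, so Theorem III.4 gives the upper bound. For $\varepsilon>1/8$, the lower bound follows from the case $s=2$.

For $\varepsilon\le1/8$, use the parameters in (c). Connect $n$ two-hub networks in series at their hubs, marking the pairs $u_k,v_k$. Add an edge of resistance 4 at each end. Since $\lambda\ge2$, this string has resistance

$$
8+\frac{\lambda^2}{\lambda-\mu}\le6\lambda .
$$

Join two poles by $\lceil18\lambda\rceil$ such strings. Then $\rho\le1/3$, while every edge has resistance at least $\mu/2\ge1/3$. Thus property 3 holds, and properties 1 and 4 are immediate.

For property 2, identifying all hubs and poles leaves different pairs at resistance $s_0\ge s$. Identifying the poles and, separately, all interior nodes of one string leaves its marked nodes at resistance $2\ge s$ from the pole.

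A unit current through a string puts voltage $\lambda/n$ across each of its $n^2$ pairs. Hence $\varphi\ge\lambda^2/(6\lambda)=1/(24\varepsilon)$. The cell has $O(\varepsilon^{-5})$ edges, so $H$ and $\ln\nu$ are $O(\ln(1/\varepsilon))$. If $m\ge4\nu^2$, Proposition IV.3 gives the required bound. Otherwise $\ln m=O(\ln(1/\varepsilon))$, and (c) gives it directly.

*Statement 3.* Sufficiency follows from Theorem III.2. For necessity, let $s\ge2$ be an integer and $m>12s$. Apply the construction of Proposition IV.3 to the three-string cell, with $(m-1)/(2s)$ in place of $m$. Connect $2s$ copies of the result in parallel, and add a negative edge between the two common end nodes.

The effective resistance across this last edge is $\rho/(2s)\le1$. Every scale is at least one, so the separation argument in Proposition IV.3 still applies. The test potential is the electrical potential between the end nodes. At unit total energy, the last edge therefore contributes exactly one to $\sum z_k^2$. Thus

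$$
\Lambda_s(m)\ge1+\frac1{5(4s+1)}\ln\frac{m-1}{12s}.
$$

If $s_m\le C\ln m$ along a subsequence, take $s=\lceil C\ln m\rceil+2$. The right side tends to $1+1/(20C)>1$.

Every graph constructed is series-parallel, including its negative edges. Splitting each positive edge into two edges of half its resistance makes the graph simple and leaves all terminal resistances unchanged. ∎

## V. Concluding Remarks

This work determined how far the edge-by-edge resistance test of Zelazo and Bürger extends when disjointness of paths is replaced by separation in effective resistance. The worst-case loss for $m$ negative edges is linear for fixed separation below one, asymptotic to $\sqrt{m/2}$ at one, and logarithmic for fixed separation above one. A bounded loss on all networks requires separation of order at least $\log m$, and that order suffices. Series-parallel networks already exhibit each behavior. The leading constant for fixed $s>1$ remains open.
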